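# A Short Proof of 2EXPTIME-Hardness for Monadic Datalog on Trees with the Descendant-Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2016, Frochaux and Schweikardt proved that containment of monadic datalog queries on finite labeled trees, ordered or unordered, is 2EXPTIME-hard when the axes *child* and *descendant* are available. Their reduction writes a computation into the input tree and uses the queries to verify it. We give a short proof in which the tree stores no tape contents and needs no verification. A single program, given by five rule schemes, runs an alternating Turing machine itself. The lower bound relies only on the equality of alternating exponential space and 2EXPTIME. It holds already for the emptiness problem on unranked trees over a three-letter alphabet, a case that Frochaux and Schweikardt left open.

## 1 Introduction

The query containment problem (QCP) asks whether every answer to one query is also an answer to another. For monadic datalog on arbitrary finite structures it is 2EXPTIME-complete, by work of Cosmadakis et al. [5] and Benedikt et al. [2].

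On finite labeled trees, the complexity depends on the available axes. Gottlob and Koch [8] proved EXPTIME-hardness on ordered trees. Frochaux, Grohe, and Schweikardt [6] obtained EXPTIME-completeness without the descendant-axis, and a 2EXPTIME upper bound with it. Frochaux and Schweikardt [7] showed that this bound is tight, settling a question of Abiteboul et al. [1].

For ordered trees, [7] gives a reduction from a 2EXPTIME-hard validity problem of Björklund, Martens, and Schwentick [3]. For unordered trees, it adapts the machine encoding of [3]. One query checks ten structural conditions and the consistency of consecutive configurations. A second query detects fourteen kinds of defects that can occur in unranked trees.

The present paper removes the need for these checks. We read the labels on the path to a node as a sequence of machine moves followed by the address of a tape cell. The moves determine the content of that cell, and the program *derives* this content as an intensional fact. Missing nodes can only prevent derivations, and additional nodes cannot introduce wrong contents. One reduction therefore covers ordered, unordered, ranked, and unranked trees. As no second query is needed, it also proves hardness of the emptiness problem.

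Three ingredients come from earlier work.

- Writing a bit as 01 or 10, and comparing two such bits through distances from a common ancestor, is the idea of the navigation gadgets of [3], also used in [7].
- Rudolph et al. [10] derive tape symbols at the leaves of address trees in their lower bound for frontier-one existential rules. Their rules can create nodes and auxiliary binary relations, which monadic datalog cannot.
- Mazowiecki, Ochremiak, and Witkowski [9, Appendix B.3] use universal trees to decide satisfiability of programs without the descendant-axis.

Our contribution is to combine these ideas so that no encoding has to be validated.

Section 2 introduces the notation. Section 3 states the lower bounds and reduces them to one theorem on emptiness, which is proved in Section 4. Section 5 collects the resulting completeness statements.

## 2 Trees and Monadic Datalog (mDatalog)

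**Trees.** A $\Sigma$-labeled tree is a finite rooted tree in which each node carries one letter of the finite alphabet $\Sigma$. We view it as a structure with unary relations $\mathbf{label}_\sigma$ for $\sigma\in\Sigma$ and binary relations $\mathbf{child}$ and $\mathbf{desc}$. Here $\mathbf{child}(x,y)$ says that $y$ is a child of $x$, and $\mathbf{desc}(x,y)$ that $y$ is a proper descendant of $x$.

A schema may also provide the predicates $\mathbf{root}$ and $\mathbf{leaf}$. For *ordered* trees, where the children of each node are linearly ordered, it may further provide $\mathbf{fc}$ (first child), $\mathbf{ns}$ (next sibling), and $\mathbf{ls}$ (last sibling). Following [7], we write

$$\tau_u=\{\mathbf{child}\},\qquad \tau_o=\{\mathbf{fc},\mathbf{ns}\},\qquad \tau_{GK}=\tau_o\cup\{\mathbf{root},\mathbf{leaf},\mathbf{ls}\},$$

and list additional predicates as superscripts. The label predicates are always available.

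Trees are unranked unless stated otherwise. In a *ranked* tree, each letter has an arity, which prescribes the number of children of every node with that label.

**Monadic datalog queries.** A datalog program $\mathcal P$ is *monadic* if its intensional predicates are unary. A fact is *derivable* in a structure if it follows from the atomic facts of the structure by finitely many rule applications. We use this notion for infinite structures as well.

A query $Q=(\mathcal P,P)$ selects the set $Q(T)$ of nodes $x$ for which $P(x)$ is derivable in $T$. Read as a Boolean query, it answers **yes** iff it selects the root. By $\mathrm{mDatalog}(\tau)$ we denote the monadic queries whose extensional predicates are label predicates or belong to $\tau$.

**Decision problems.** For unary queries, $Q_1\subseteq Q_2$ means that $Q_1(T)\subseteq Q_2(T)$ for all $\Sigma$-labeled trees $T$. For Boolean queries, it means that $Q_2$ answers **yes** whenever $Q_1$ does. Given $\Sigma$, $Q_1$, and $Q_2$, the *QCP* asks whether $Q_1\subseteq Q_2$, and the *equivalence problem* asks for both containments. The *emptiness problem* asks whether a query never selects a node or, in the Boolean case, never answers **yes**.

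The following upper bound is used only in Section 5.

**Theorem 2.1 (Frochaux et al. [6, Theorem 5]).** *The QCP is in 2EXPTIME for unary $\mathrm{mDatalog}(\tau_u^{\mathbf{root},\mathbf{leaf},\mathbf{desc}})$ on unordered trees and for unary $\mathrm{mDatalog}(\tau_{GK}^{\mathbf{child},\mathbf{desc}})$ on ordered trees.*

## 3 2EXPTIME-hardness on Ordered and Unordered Trees

From now on, let $\Sigma=\{0,1,\#\}$. Let $\Sigma'=\Sigma\cup\{\bot\}$ be the ranked alphabet in which $\bot$ has arity 0 and the other letters have arity 3.

**Theorem 3.1.** *The QCP is 2EXPTIME-hard for Boolean $\mathrm{mDatalog}(\tau_u^{\mathbf{desc}})$ on unordered $\Sigma$-labeled trees. The same holds on ordered $\Sigma$-labeled trees for every schema containing $\mathbf{child}$ and $\mathbf{desc}$, in particular for $\tau_o^{\mathbf{child},\mathbf{desc}}$ and $\tau_{GK}^{\mathbf{child},\mathbf{desc}}$.*

We deduce this from a stronger statement. Its part (b) is the result of [7] on ranked trees, with a smaller alphabet.

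**Theorem 3.2.** *The emptiness problem for Boolean, and also for unary, $\mathrm{mDatalog}(\tau_u^{\mathbf{desc}})$ is 2EXPTIME-hard*

*(a) on unordered unranked $\Sigma$-labeled trees, and*

*(b) on unordered ranked $\Sigma'$-labeled trees.*

*Proof of Theorem 3.1.* The query $Q_\varnothing$ with the single rule $P(x)\leftarrow\mathbf{child}(x,x)$ is empty. Hence $Q\subseteq Q_\varnothing$ iff $Q$ is empty, and Theorem 3.2(a) gives the claim for unordered trees. Every tree can be ordered, and a query using only $\mathbf{child}$, $\mathbf{desc}$, and labels does not depend on the order. So the same reduction works for ordered trees. ∎

## 4 2EXPTIME-hardness of the Emptiness Problem

This section proves Theorem 3.2.

**The tree of all words.** Let $U$ be the infinite tree with node set $\Sigma^*$ in which each word $u$ has the children $u0$, $u1$, and $u\#$. A non-empty word is labeled by its last letter, and the root $\varepsilon$ has no label. Thus $\mathbf{desc}(x,y)$ holds in $U$ iff $x$ is a proper prefix of $y$. It suffices to analyse programs on this one tree.

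**Lemma 4.1.** *Let $Q=(\mathcal P,P)$ be an $\mathrm{mDatalog}(\tau_u^{\mathbf{desc}})$-query that mentions only labels from $\Sigma$.*

*(a) If $Q$ selects a node of some $\Sigma$-labeled or $\Sigma'$-labeled tree, then some fact $P(u)$ is derivable in $U$.*

*(b) If $P(\varepsilon)$ is derivable in $U$, then $Q$ selects the root of some $\Sigma$-labeled tree and of some ranked $\Sigma'$-labeled tree.*

*Proof.* (a) Map each node $x$ to the word of labels on the path from the root to $x$, including both ends and reading $\bot$ as $0$. This map preserves $\mathbf{child}$, $\mathbf{desc}$, and $\mathbf{label}_\sigma$ for $\sigma\in\Sigma$. It therefore maps derivations to derivations.

(b) A derivation of $P(\varepsilon)$ mentions only words up to some length $h$. It remains valid in the finite tree of all words of length at most $h$, with the root labeled $0$. It also remains valid after we attach three $\bot$-labeled children to each leaf, which makes the tree ranked. ∎

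**Alternating Turing machines.** Fix a language $L\in$ 2EXPTIME. By Chandra, Kozen, and Stockmeyer [4], $L$ is accepted by a one-tape alternating Turing machine $M$ in exponential space. Let $K$ be its set of states and $\Gamma$ its tape alphabet, with blank symbol $\sqcup$. Each state is existential, universal, accepting, or rejecting. We make the usual assumptions:

- The moves are given by two functions $\delta_0,\delta_1\colon K\times\Gamma\to K\times\Gamma\times\{-1,0,1\}$. So every configuration has a *0-successor* and a *1-successor*. In accepting and rejecting states, both moves leave the configuration unchanged.
- On input $w$, the head starts in cell $0$ and stays within the cells $0,\dots,N-1$ on every branch. Here $N=2^n\geq |w|+4$, and $n$ is given by a polynomial in $|w|$.

Call a set $D\subseteq\{0,1\}$ *sufficient* for a state $q$ if $q$ is accepting and $D=\emptyset$, or $q$ is existential and $|D|=1$, or $q$ is universal and $D=\{0,1\}$. The *winning* configurations are defined inductively: a configuration is winning if, for some $D$ sufficient for its state, its $d$-successor is winning for every $d\in D$. Then $w\in L$ iff the initial configuration $c_{\mathrm{in}}$ on input $w$ is winning.

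Let $\Delta=\Gamma\cup(K\times\Gamma)$. We write a configuration as a map $c\colon\{0,\dots,N-1\}\to\Delta$, where the scanned cell holds the pair of the state and its symbol. Cell numbers are taken modulo $N$. There are functions $f_0,f_1\colon\Delta^3\to\Delta$, depending only on $M$, such that the $d$-successor $c'$ of any reachable configuration $c$ satisfies

$$c'(a)=f_d\bigl(c(a-1),\,c(a),\,c(a+1)\bigr)\qquad\text{for all } a. \tag{1}$$

Indeed, a cell changes only if the head is on it or enters it from a neighbour. Counting modulo $N$ does no harm, since the head never moves left from cell $0$ or right from cell $N-1$.

**Histories and addresses.** A *history* is a word $v\in\Sigma^*$ that contains the letter $\#$. It determines a reachable configuration $c_v$, if we read $\#$ as "restart" and $0,1$ as moves:

$$c_{u\#}=c_{\mathrm{in}}\quad(u\in\Sigma^*),\qquad\quad c_{vd}=\text{the $d$-successor of }c_v\quad(v\text{ a history},\ d\in\{0,1\}).$$

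For a bit string $\pi$, let $\mathrm{code}(\pi)$ result from replacing each $0$ by $01$ and each $1$ by $10$. The *address* $\langle a\rangle$ of cell $a$ is the code of the $n$-bit binary representation of $a$, most significant bit first.

The node $v\langle a\rangle$ of $U$ will stand for cell $a$ of the configuration $c_v$. Since all addresses have length $2n$, **a word has at most one decomposition of the form $v\langle a\rangle$.**

**Moving between cells.** We use some abbreviations for lists of atoms. Each occurrence of an abbreviation receives fresh auxiliary variables. We say that it *holds* if these variables can be assigned nodes of $U$ so that all its atoms are true.

Let $\mathbf{child}^k(x,y)$ be a chain of $k$ child-atoms from $x$ to $y$. For a non-empty word $\pi$, let $\mathrm{Path}_\pi(x,y)$ be such a chain of length $|\pi|$, with label atoms spelling $\pi$ on the nodes after $x$. It holds iff $y=x\pi$. To reach neighbouring cells, define

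$$\begin{aligned}
\mathrm{Next}_k(x,y)&:=\ \mathrm{Path}_{\mathrm{code}(01^k)}(u,x),\ \mathrm{Path}_{\mathrm{code}(10^k)}(u,y)\qquad(0\le k<n),\\
\mathrm{Next}_n(x,y)&:=\ \mathrm{Path}_{\mathrm{code}(1^n)}(u,x),\ \mathrm{Path}_{\mathrm{code}(0^n)}(u,y).
\end{aligned}$$

**Lemma 4.2.** *Let $x=v\langle a\rangle$. Then $\mathrm{Next}_k(x,y)$ holds for some $k$ iff $y=v\langle a+1\rangle$, and in this case $k=n$ iff $a=N-1$. Likewise, $\mathrm{Next}_k(y,x)$ holds for some $k$ iff $y=v\langle a-1\rangle$.*

*Proof.* The $n$-bit representation of $a$ ends in exactly one of the strings $01^k$ with $k<n$, or it equals $1^n$. Adding one modulo $N$ replaces this suffix by $10^k$ or $0^n$, respectively. $\mathrm{Next}_k$ makes the same replacement on the coded suffix. That suffix has even length at most $2n$, so it consists of whole two-letter blocks of $\langle a\rangle$. Subtracting one is symmetric. ∎

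It remains to pass from a cell to the same cell in the $d$-successor, that is, from $v\langle a\rangle$ to $vd\langle a\rangle$. Only this step uses the descendant-axis. For $d\in\{0,1\}$, the list $\mathrm{Copy}_d(x,y)$ contains the atoms

$$\begin{aligned}
&\mathbf{child}(x_0,x_1),\ \mathbf{child}(x_1,x_2),\ \dots,\ \mathbf{child}(x_{2n},x_{2n+1}),\\
&\mathrm{Path}_d(x_0,y_0),\ \mathbf{child}^{2n}(y_0,y),\ \mathbf{child}(y,y'),
\end{aligned}\tag{2}$$

where $x_{2n}$ is the variable $x$. For each $i\in\{1,\dots,n\}$ and each $b\in\{0,1\}$, it also contains the following atoms, with fresh variables $s,t,z$:

$$\begin{aligned}
&\mathbf{desc}(x_{2i-2},s),\ \mathbf{desc}(s,x_{2i+1}),\ \mathbf{desc}(t,y'),\\
&\mathbf{child}^{2i}(z,s),\ \mathbf{child}^{2i+1}(z,t),\ \mathbf{label}_b(s),\ \mathbf{label}_b(t).
\end{aligned}\tag{3}$$

Informally, (3) says that the letter $b$ occurs at the same position in the $i$-th block of both addresses.

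**Lemma 4.3.** *If $\mathrm{Copy}_d(x,y)$ holds, then $x=v\langle a\rangle$ and $y=vd\langle a\rangle$ for some word $v$ and some cell $a$. Conversely, $\mathrm{Copy}_d(v\langle a\rangle,vd\langle a\rangle)$ holds for every non-empty word $v$ and every cell $a$.*

*Proof.* Consider a satisfying assignment, and let $v=x_0$. By (2), we have $x=vX$ and $y=vdY$ for words $X=X_1\cdots X_{2n}$ and $Y=Y_1\cdots Y_{2n}$.

Fix $i$ and $b$. The first two atoms of (3) give $s=vX_1\cdots X_j$ for some $j\in\{2i-1,2i\}$. The third makes $t$ a prefix of $y$, and the two chains from $z$ give $|t|=|s|+1$. Hence $t=vdY_1\cdots Y_j$. The label atoms now yield $X_j=Y_j=b$.

This applies to both $b=0$ and $b=1$, necessarily with different positions $j$. Therefore

$$X_{2i-1}X_{2i}=Y_{2i-1}Y_{2i}\in\{01,10\}\qquad\text{for every } i,$$

so $X$ and $Y$ are the same address.

For the converse, let $X=\langle a\rangle$. Satisfy (2) with $x_0=v$, choosing arbitrary children of $x$ and $y$ for $x_{2n+1}$ and $y'$. Given $i$ and $b$, let $j\in\{2i-1,2i\}$ be the position with $X_j=b$. Put $s=vX_1\cdots X_j$ and $t=vdX_1\cdots X_j$. Let $z$ be $v$ if $j=2i$, and the parent of $v$ if $j=2i-1$. Then $z$ is an ancestor of $s$ at distance $2i$ and of $t$ at distance $2i+1$, and all atoms of (3) are true. ∎

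**The program.** The query $Q_w=(\mathcal P_w,\mathit{Ans})$ has the intensional predicates $\mathit{Win}$, $\mathit{Ans}$, and $S_\alpha$ for $\alpha\in\Delta$. Its rules follow five schemes.

The first two write the initial configuration. For $0\le a\le|w|+1$ and $0\le k<n$, we take

$$S_{c_{\mathrm{in}}(a)}(x)\ \leftarrow\ \mathbf{label}_\#(v),\ \mathrm{Path}_{\langle a\rangle}(v,x), \tag{R1}$$

$$S_\sqcup(y)\ \leftarrow\ \mathbf{label}_\#(v),\ \mathbf{child}^{2n}(v,x),\ S_\sqcup(x),\ \mathrm{Next}_k(x,y). \tag{R2}$$

The third performs a move. For $d\in\{0,1\}$, $\alpha,\beta,\gamma\in\Delta$, and $0\le k,\ell\le n$, we take

$$\begin{aligned}
S_{f_d(\alpha,\beta,\gamma)}(y)\ \leftarrow\ &S_\alpha(x^-),\ S_\beta(x),\ S_\gamma(x^+),\\
&\mathrm{Next}_k(x^-,x),\ \mathrm{Next}_\ell(x,x^+),\ \mathrm{Copy}_d(x,y).
\end{aligned}\tag{R3}$$

The last two decide acceptance. For $(q,g)\in K\times\Gamma$ and each $D$ sufficient for $q$, we take

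$$\mathit{Win}(v)\ \leftarrow\ \mathbf{child}^{2n}(v,x),\ S_{(q,g)}(x),\ \bigl(\mathrm{Path}_d(v,v_d),\ \mathit{Win}(v_d)\bigr)_{d\in D}\,, \tag{R4}$$

$$\mathit{Ans}(u)\ \leftarrow\ \mathrm{Path}_\#(u,v),\ \mathit{Win}(v). \tag{R5}$$

(If some $S_\alpha$ occurs in no head, the idle rule $S_\alpha(x)\leftarrow S_\alpha(x)$ makes it formally intensional.)

Since $M$ is fixed, there are $O(|w|+n^2)$ rules with $O(n^2)$ atoms each, and $Q_w$ can be computed from $w$ in polynomial time.

**Lemma 4.4.** *The intensional facts that $\mathcal P_w$ derives in $U$ are exactly the following:*

*(i) $S_{c_v(a)}(v\langle a\rangle)$, for all histories $v$ and all cells $a$;*

*(ii) $\mathit{Win}(v)$, for all histories $v$ such that $c_v$ is winning;*

*(iii) $\mathit{Ans}(u)$, for all $u\in\Sigma^*$, provided that $w\in L$.*

*Proof.* We first show that no other fact is derivable. Consider a rule application whose intensional premises are all listed. We check that its conclusion is listed too, using throughout that decompositions $v\langle a\rangle$ are unique.

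- **(R1).** The word $v$ ends in $\#$, so $c_v=c_{\mathrm{in}}$, and $x=v\langle a\rangle$.
- **(R2).** Again $c_v=c_{\mathrm{in}}$. The premises give $x=v\langle a\rangle$ for some $a$ with $c_{\mathrm{in}}(a)=\sqcup$. As $k<n$, Lemma 4.2 gives $a<N-1$ and $y=v\langle a+1\rangle$. In $c_{\mathrm{in}}$, every cell to the right of a blank is blank, so $c_v(a+1)=\sqcup$.
- **(R3).** The premise $S_\beta(x)$ gives $x=v\langle a\rangle$ for a history $v$. By Lemma 4.2, $x^-=v\langle a-1\rangle$ and $x^+=v\langle a+1\rangle$. Hence $(\alpha,\beta,\gamma)=(c_v(a-1),c_v(a),c_v(a+1))$. By Lemma 4.3, $y=vd\langle a\rangle$, and by (1), $f_d(\alpha,\beta,\gamma)=c_{vd}(a)$.
- **(R4).** The first two premises show that $v$ is a history and that $c_v$ has state $q$. The others show that $c_{vd}$ is winning for all $d\in D$. As $D$ is sufficient for $q$, the configuration $c_v$ is winning.
- **(R5).** Here $c_v=c_{\mathrm{in}}$ is winning, so $w\in L$.

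Now we derive all listed facts. For (i), we use induction on the number of letters after the last $\#$ in the history. If $v$ ends in $\#$, then (R1) covers the cells $0,\dots,|w|+1$. The last of these is blank, and (R2) covers the remaining cells one by one. For the step from $v$ to $vd$, apply (R3) with

$$x^-=v\langle a-1\rangle,\qquad x=v\langle a\rangle,\qquad x^+=v\langle a+1\rangle,\qquad y=vd\langle a\rangle.$$

The three intensional premises are derivable by induction. The other premises hold for suitable $k$ and $\ell$ by Lemmas 4.2 and 4.3, since a history is non-empty. By (1), the conclusion is $S_{c_{vd}(a)}(vd\langle a\rangle)$.

The facts (ii) follow by induction along the definition of winning configurations: apply (R4) with $x=v\langle a\rangle$, where $a$ is the head position of $c_v$. Finally, if $w\in L$, then $\mathit{Win}(u\#)$ is derivable for every $u$, and (R5) yields (iii). ∎

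*Proof of Theorem 3.2.* If $w\in L$, then $\mathit{Ans}(\varepsilon)$ is derivable in $U$ by Lemma 4.4. By Lemma 4.1(b), $Q_w$ selects the root of a $\Sigma$-labeled tree and of a ranked $\Sigma'$-labeled tree. If $w\notin L$, then no $\mathit{Ans}$-fact is derivable in $U$. By Lemma 4.1(a), $Q_w$ selects no node in any tree of either kind.

Thus $w\mapsto Q_w$ is a polynomial-time reduction from the complement of $L$ to each of the emptiness problems in the theorem. Since $L\in$ 2EXPTIME was arbitrary and this class is closed under complement, all of them are 2EXPTIME-hard. ∎

## 5 Final Remarks

Together with Theorem 2.1, the lower bound determines the complexity of all three decision problems on unranked trees.

**Corollary 5.1.** *Let $\tau$ contain $\mathbf{child}$ and $\mathbf{desc}$. Emptiness, equivalence, and containment of Boolean or unary $\mathrm{mDatalog}(\tau)$-queries are 2EXPTIME-complete*

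- *on finite unranked unordered trees, if $\tau\subseteq\tau_u^{\mathbf{root},\mathbf{leaf},\mathbf{desc}}$, and*
- *on finite unranked ordered trees, if $\tau\subseteq\tau_{GK}^{\mathbf{child},\mathbf{desc}}$.*

*Hardness holds for a fixed alphabet of three letters.*

*Proof.* A query is empty iff it is contained in $Q_\varnothing$, and also iff it is equivalent to $Q_\varnothing$. So hardness follows from Theorem 3.2(a) as in Section 3. For membership, each problem amounts to at most two containment tests, to which Theorem 2.1 applies. A Boolean query $(\mathcal P,P)$ is first made unary by adding the rule $P'(x)\leftarrow\mathbf{root}(x),P(x)$ with a new query predicate $P'$. ∎

For containment and equivalence, this is the classification of [7]. For emptiness on unranked trees with the schemas $\tau_u^{\mathbf{desc}}$ and $\tau_o^{\mathbf{child},\mathbf{desc}}$, Table 1 of [7] leaves a gap between EXPTIME-hardness and membership in 2EXPTIME. Corollary 5.1 closes that gap.

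## References

1. S. Abiteboul, P. Bourhis, A. Muscholl, Z. Wu. Recursive queries on trees and data trees. In *Proc. ICDT 2013*, 93–104.
2. M. Benedikt, P. Bourhis, G. Gottlob, P. Senellart. Monadic datalog, tree validity, and limited access containment. *ACM Trans. Comput. Log.* 21(1), 6:1–6:45, 2020.
3. H. Björklund, W. Martens, T. Schwentick. Conjunctive query containment over trees using schema information. *Acta Informatica* 55(1), 17–56, 2018. Preliminary version in *Proc. MFCS 2008*.
4. A. K. Chandra, D. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28(1), 114–133, 1981.
5. S. Cosmadakis, H. Gaifman, P. Kanellakis, M. Vardi. Decidable optimization problems for database logic programs. In *Proc. STOC 1988*, 477–490.
6. A. Frochaux, M. Grohe, N. Schweikardt. Monadic datalog containment on trees. In *Proc. AMW 2014*. Full version: arXiv:1404.0606.
7. A. Frochaux, N. Schweikardt. Monadic datalog containment on trees using the descendant-axis. arXiv:1608.06130, 2016.
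8. G. Gottlob, C. Koch. Monadic datalog and the expressive power of languages for web information extraction. *J. ACM* 51(1), 74–113, 2004.
9. F. Mazowiecki, J. Ochremiak, A. Witkowski. Eliminating recursion from monadic datalog programs on trees. arXiv:1505.02444, 2015.
10. S. Rudolph, M. Thomazo, J.-F. Baget, M.-L. Mugnier. Worst-case optimal query answering for greedy sets of existential rules and their subclasses. arXiv:1412.4485, 2014.
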